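# Evidence Bounds for Generalized Linear Models via Bethe Free Energies with Arbitrary Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized approximate message passing (GAMP) seeks a minimum of the large-system limit Bethe free energy (LSL-BFE). The ADMM-GAMP algorithm makes this minimization stable for any transform $\mathbf A$, but the objective itself is derived for large i.i.d. matrices. This paper asks what its value says about the true evidence $Z$ when $\mathbf A$ is fixed and arbitrary. For convex penalties, we show that $-\ln Z$ never exceeds the LSL-BFE by more than half the rank $r$ of $\mathbf A$. The constant is sharp, and the bound holds at all feasible beliefs. A bound of the same order holds for the exact Bethe free energy at log-concave beliefs, whatever the degrees of the factor graph. In the other direction, the worst error over all convex penalties is determined, up to $O(r\ln((m+n)/r))$, by a ratio of permanents to determinants of submatrices of $\mathbf A$. A version of the first bound also holds for arbitrary priors and channels when the data are drawn from the model.

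## I. Introduction

Suppose that a vector $\mathbf x\in\mathbb R^n$ with independent components is observed through a transform $\mathbf z=\mathbf A\mathbf x\in\mathbb R^m$ and a componentwise channel. The posterior of this generalized linear model (GLM) is

$$p(\mathbf x|\mathbf y)=\frac1Z e^{-f_x(\mathbf x)-f_z(\mathbf A\mathbf x)},\qquad f_x=\sum_j f_{x_j}(x_j),\quad f_z=\sum_i f_{z_i}(z_i). \tag{1}$$

The constant $Z$ is the evidence, which is used to compare models and to fit their parameters. When $f_x=0$ and the $f_{z_i}$ are interval constraints, $Z$ is the volume of a polytope.

The fixed points of sum-product GAMP [2] are critical points of the LSL-BFE [3], [4]. Rangan, Fletcher, Schniter and Kamilov [1] introduced ADMM-GAMP, which decreases this function for smooth, strictly convex penalties without any randomness in $\mathbf A$. Their result separates convergence from accuracy, and raises a question that appears not to have been studied: *for a transform that is not random, does the quantity being minimized bear any relation to $-\ln Z$?*

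Write $J$ for the LSL-BFE, $J^*$ for its infimum and $r$ for the rank of $\mathbf A$. Our main result is that, for all convex penalties,

$$-\frac r2\ \le\ J^*+\ln Z\ \le\ \frac12\ln\chi(\mathbf A)+r\ln\frac{27(m+n)}{r}, \tag{2}$$

where $\chi(\mathbf A)$ is the condition number defined in (8). The left inequality is attained for every orthogonal matrix. It implies that each outer iterate of ADMM-GAMP certifies a lower bound on the evidence. On the right, quadratic penalties come within $r/2$ of $\frac12\ln\chi(\mathbf A)$, for every $\mathbf A$. We also extend the left inequality to the exact Bethe free energy (BFE) and, for typical data, to non-convex penalties.

Earlier rigorous comparisons of this kind for GLMs concern random matrices in the large-system limit. They include the replica formula [5] and analyses of the TAP free energy in linear regression [6], [7]. Bethe bounds valid on every instance are known for several discrete models: log-supermodular models [8], permanents [9], [10], and models built from real stable polynomials [11]. The closest continuous result that we know is due to Barvinok and Rudelson [12]. They estimate the volume of a section of the orthant, up to a factor exponential in its codimension, by a formula involving a determinant. None of these results covers the LSL-BFE of a general convex GLM.

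The left side of (2) rests on the observation that the moment-matching constraint of [1] is exactly the centering condition in non-symmetric Gaussian correlation inequalities. These extend Šidák's inequality [13] and were developed by Szarek and Werner [14] and Nakamura and Tsuji [15]. Entropic and tilted forms appear in [16]. Lemma 2 below is an inequality of this type. We give a short proof of it but do not claim it as new. For the exact BFE the reference measure is not Gaussian, and we use instead a rate–distortion inequality, Lemma 3, in the spirit of the entropy method of discrepancy theory [17]. The right side of (2) uses Gurvits' capacity inequality [18].

## II. The Bethe Free Energy and Its Large-System Limit

Throughout, the rows $\mathbf a_i^{\mathsf T}$ of $\mathbf A$ are nonzero and $S_{ij}=A_{ij}^2$. We write $h$ for differential entropy and $D(a\|b)=\int a\ln(a/b)$, where $b$ need not be normalized.

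Let $b_x$ and $b_z$ be product densities with means $\hat{\mathbf x},\hat{\mathbf z}$ and finite variance vectors $\boldsymbol\tau_x,\boldsymbol\tau_z$. The pair is *feasible* if $\hat{\mathbf z}=\mathbf A\hat{\mathbf x}$. With $\boldsymbol\tau_p=\mathbf S\boldsymbol\tau_x$, the LSL-BFE is

$$J(b_x,b_z)=D(b_x\|e^{-f_x})+D(b_z\|e^{-f_z})+\frac12\sum_i\Big[\frac{\tau_{z_i}}{\tau_{p_i}}+\ln(2\pi\tau_{p_i})\Big]. \tag{3}$$

This is the objective of [1] without the constant that normalizes $e^{-f_z}$. Its infimum over feasible pairs is $J^*$. Expanding the Gaussian density gives the equivalent form

$$J=D(b_x\|e^{-f_x})+\sum_i\big[\mathbb E_{b_{z_i}}f_{z_i}+D_i\big],\qquad D_i\triangleq D\big(b_{z_i}\,\|\,\mathcal N(\hat z_i,\tau_{p_i})\big). \tag{4}$$

The exact BFE [1, Sec. III] uses, for each output $i$, a joint density $q_i$ on $\mathbb R^n$ with marginals $b_{x_j}$. It can be written as

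$$J_{\rm B}(b_x,\mathbf q)=D(b_x\|e^{-f_x})+\sum_i\big[\mathbb E_{q_i}f_{z_i}(\mathbf a_i^{\mathsf T}\mathbf x)+D(q_i\|b_x)\big]. \tag{5}$$

Sections III and IV use the following assumption, which requires neither smoothness nor strict convexity.

**Assumption 1.** Each $f_{x_j}$ and $f_{z_i}$ is a lower semicontinuous convex function from $\mathbb R$ to $(-\infty,\infty]$, and $0<Z<\infty$.

## III. Lower Bounds on the Evidence

### A. The LSL-BFE

Let $D_0$ be the divergence from the law of $\mathbf A\mathbf x$ under $b_x$ to the Gaussian law with the same mean and covariance. Set $\Delta=D_0+\sum_iD_i$.

**Theorem 1.** *Under Assumption 1, let $(b_x,b_z)$ be any feasible pair with $J<\infty$.*

*(a) For every $\mathbf A$,*

$$-\ln Z\le J(b_x,b_z)+\min\Big\{\frac r2,\ \sqrt{r\Delta}\Big\}. \tag{6}$$

*(b) If $f_{x_j}(x)-\alpha_jx^2/2$ is convex and $0\le\alpha_j\tau_{x_j}\le1$ for all $j$, then also*

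$$-\ln Z\le J(b_x,b_z)+\frac12\sum_j(1-\alpha_j\tau_{x_j}).$$

*Proof:* See Appendix B. ∎

No stationarity is needed. In particular, (6) holds at each iterate of the outer loop of [1], since these iterates are feasible.

The correction is $o(r)$ whenever $\Delta=o(r)$. For a Gaussian prior with precisions $\alpha_j$, a GAMP fixed point satisfies $1/\tau_{x_j}=\alpha_j+1/\tau_{r_j}$, where $\tau_{r_j}$ is the input variance parameter of [1]. The correction in (b) is then $\frac12\sum_j\tau_{x_j}/\tau_{r_j}$, which is half the divergence of the input estimation function.

To see that $r/2$ is sharp, let $\mathbf A$ be any $n\times n$ orthogonal matrix, $f_x=0$ and $f_z=\|\mathbf z\|^2/2$. For $b_x=\mathcal N(0,t\mathbf I)$ and $b_z=\mathcal N(0,\mathbf I)$,

$$J+\ln Z=-\frac n2+\frac n{2t}.$$

Hence $J^*+\ln Z=-r/2$. Adding a small quadratic to $f_x$ shows that the constant cannot be improved under the smoothness and strict convexity assumptions of [1] either.

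### B. The Exact BFE

If the rows of $\mathbf A$ are sparse or have dominant entries, $\mathbf a_i^{\mathsf T}\mathbf x$ may be far from Gaussian under $b_x$, and (3) need not approximate (5). A bound of the same order still holds.

**Theorem 2.** *Under Assumption 1, suppose that each $b_{x_j}$ is log-concave. Then, for all $q_i$ with these marginals,*

$$-\ln Z\le J_{\rm B}(b_x,\mathbf q)+19\,r. \tag{7}$$

*Proof:* See Appendix C. ∎

The sum-product updates preserve log-concavity of messages under Assumption 1. The theorem applies to every fixed point of loopy belief propagation with such messages. The correction does not depend on how many factors share a variable.

The constant 19 is not optimized, but it cannot be less than $1/2$. In the example above, take $\mathbf A$ to be a normalized Hadamard matrix. Let $q_i$ be the centered Gaussian with variance $1$ along $\mathbf a_i$ and $(nt-1)/(n-1)$ on $\mathbf a_i^\perp$, so that its marginals are $\mathcal N(0,t)$. As $t\to\infty$,

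$$J_{\rm B}+\ln Z\to-\frac{n(n-1)}2\ln\frac n{n-1}=-\frac n2+O(1).$$

## IV. Worst-Case Error for a Given Transform

The variance term in (3) depends on $\mathbf A$ only through $\mathbf S$, so it cannot detect nearly dependent rows or columns. We now show that this is the only source of large errors.

For a set $I$ of rows and a set $K$ of columns with $|I|=|K|$, let $\mathbf A_{IK}$ and $\mathbf S_{IK}$ be the corresponding submatrices. Define

$$\chi(\mathbf A)\triangleq\max\Big\{\frac{\operatorname{per}\mathbf S_{IK}}{(\det\mathbf A_{IK})^2}\ :\ \operatorname{per}\mathbf S_{IK}>0\Big\}\in[1,\infty], \tag{8}$$

where the empty matrix has permanent and determinant $1$. The numerator is the mean of the denominator when the entries of $\mathbf A$ are given independent random signs. Thus $\chi$ measures how much more cancellation occurs in $\mathbf A$ than in a randomly signed copy.

**Theorem 3.** *Let $E(\mathbf A)$ be the supremum of $J^*+\ln Z$ over all penalties satisfying Assumption 1. Then*

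$$\frac12\ln\chi(\mathbf A)-\frac r2\ \le\ E(\mathbf A)\ \le\ \frac12\ln\chi(\mathbf A)+r\ln\frac{27(m+n)}r .$$

*The lower bound already holds for the supremum over strictly convex quadratic penalties. In particular, $E(\mathbf A)$ is finite if and only if $\chi(\mathbf A)$ is.*

*Proof:* See Appendix D. ∎

For i.i.d. Gaussian $\mathbf A$, Appendix D shows that $\ln\chi=O(r\ln((m+n)/r)+\ln(1/\eta))$ with probability $1-\eta$. The resulting bound is uniform over convex penalties, including penalties chosen after $\mathbf A$ is seen.

The two sides of (2) also control the estimate of $\mathbf x$.

**Corollary 1.** *Under Assumption 1, suppose that $f_x-\alpha\|\mathbf x\|^2/2$ is convex for some $\alpha>0$. Every feasible pair with $J\le J^*+\varepsilon$ satisfies*

$$\alpha\,\|\hat{\mathbf x}-\mathbb E(\mathbf x|\mathbf y)\|^2\le\ln\chi(\mathbf A)+2r\ln\frac{27(m+n)}r+r+2\varepsilon .$$

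*Proof:* See Appendix D. ∎

## V. Non-Convex Penalties

Without convexity, Theorem 1 fails. Take $m=n=1$, $\mathbf A=1$, $f_z=z^2/(2\varepsilon)$, and an equal mixture of $\mathcal N(\pm1,\varepsilon)$ as the prior. Then $-\ln Z\sim1/(4\varepsilon)$. However, taking $b_x$ to be the prior and $b_z=\mathcal N(0,\varepsilon)$ gives $J=O(\ln(1/\varepsilon))$.

This example corresponds to an observation that the model almost never generates. For typical observations, convexity can be dropped. Let $\pi$ be any product prior, possibly with atoms, and read the first term of (3) as $D(b_x\|\pi)$. Let $e^{-f_z}=p(\mathbf y|\mathbf z)$ be any componentwise channel. This setting includes the Bernoulli–Gaussian and one-bit models simulated in [1].

Divide the rows of $\mathbf S$ into groups of identical rows, of sizes $m_1,\dots,m_G$. Let $\tau_{p,g}$ be the common value of $\tau_{p_i}$ in group $g$.

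**Theorem 4.** *Let $\mathbf y$ be drawn from the model. With probability at least $1-\eta$, every feasible pair with $\boldsymbol\tau_p>0$ satisfies*

$$-\ln Z\le J+\frac m2+2\sum_{g=1}^G\Big[1+\ln\big(2+m_g|\ln\tau_{p,g}|\big)\Big]+\ln\frac1\eta .$$

*Proof:* See Appendix E. ∎

If the entries of $\mathbf A$ have equal magnitudes, then $G=1$, and the correction is $m/2$ plus logarithmic terms for every sign pattern.

## Conclusions

For convex penalties, the LSL-BFE plus half the rank is a variational upper bound on $-\ln Z$ under every transform. Its worst-case error in the other direction is governed by $\chi(\mathbf A)$ and is nearly attained by Gaussian models.

These bounds hold uniformly over matrices, so they do not recover the $o(n)$ accuracy known for i.i.d. transforms. The upper bound in Theorem 3 concerns the infimum of $J$, not an arbitrary critical point. We have not found the best constant in Theorem 2, which lies between $1/2$ and $19$, or removed its log-concavity condition on the beliefs.

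## Appendix A: Preliminaries

We use the following standard facts.

- **Gibbs' inequality:** $-\ln\int e^{-F}\le\mathbb E_qF-h(q)$ for every density $q$.
- **Prékopa's theorem [19]:** marginals of log-concave functions are log-concave.
- **Scalar log-concave laws [20, Sec. 5]:** if $\xi$ is log-concave with mean $0$ and variance $1$, its density is at most $1$, both $\mathbb P(\xi>0)$ and $\mathbb P(\xi<0)$ are at least $1/e$, and both tail functions are log-concave.
- **Contraction:** if $F$ is convex, $\mathbb E\mathbf u=0$ and $0\le c\le1$, then $\mathbb EF(c\mathbf u)\le c\,\mathbb EF(\mathbf u)+(1-c)F(0)\le\mathbb EF(\mathbf u)$.

We also need the cut criterion of Karlin and Novikoff [21].

**Lemma 1.** *Let $p,p'$ be densities on $\mathbb R$ with the same mean, with $p\ge p'$ on an interval and $p\le p'$ off it. Then $\mathbb E_pg\le\mathbb E_{p'}g$ for every lower semicontinuous convex $g$.*

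*Proof:* By monotone approximation, we may take $g$ Lipschitz. If the interval is bounded with distinct endpoints, let $\ell$ be the affine function agreeing with $g$ at those endpoints. Then $(g-\ell)(p-p')\le0$, and integration gives the claim. Otherwise $p-p'$ changes sign at most once, and equality of masses and means forces $p=p'$. ∎

**Reduction to the range of $\mathbf A$.** In proving Theorems 1 and 2, we may add $\varepsilon\|\mathbf x\|^2/2$ to $f_x$ and let $\varepsilon\to0$ at the end. This lowers $Z$ and raises the free energies by $O(\varepsilon)$. Since convex functions have affine minorants, it also makes all the partition functions below finite.

Let $\mathbf T=\operatorname{Diag}(\boldsymbol\tau_x)$ and factor $\mathbf A=\mathbf L\mathbf W$, where $\mathbf W$ is $d\times n$ and $\mathbf W\mathbf T\mathbf W^{\mathsf T}=\mathbf I_d$. We use two choices:

- $d=r$, where $\mathbf L\mathbf L^{\mathsf T}=\mathbf A\mathbf T\mathbf A^{\mathsf T}$ with $\mathbf L$ of full column rank, and $\mathbf W=\mathbf L^+\mathbf A$;
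- $d=n$, where $\mathbf W=\mathbf T^{-1/2}$.

In both cases the rows $\boldsymbol\ell_i^{\mathsf T}$ of $\mathbf L$ satisfy $\|\boldsymbol\ell_i\|^2=\tau_{p_i}$.

Put $\mathbf u=\mathbf W(\mathbf x-\hat{\mathbf x})$. Under $b_x$, it has a density $b_u$ with mean zero and identity covariance. By Prékopa's theorem, the image of the measure $e^{-f_x}d\mathbf x$ has a density $e^{-F_0}$ with $F_0$ convex and bounded below. Therefore

$$Z=\int_{\mathbb R^d}e^{-F},\qquad F(\mathbf u)\triangleq F_0(\mathbf u)+\sum_if_{z_i}(\hat z_i+\boldsymbol\ell_i^{\mathsf T}\mathbf u). \tag{9}$$

The data processing inequality gives

$$\mathbb E_{b_u}F_0-h(b_u)\le D(b_x\|e^{-f_x}). \tag{10}$$

When the right side is finite, so are both terms on the left, because $F_0$ is bounded below and $h(b_u)$ is bounded above.

## Appendix B: Proof of Theorem 1

Let $\gamma$ denote the standard Gaussian density in the relevant dimension. Call a convex function *admissible* if it is finite near the origin, and define

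$$\Psi(G)\triangleq\min\{\mathbb E_qG+D(q\|\gamma):\ \mathbb E_q\mathbf u=0\}.$$

For admissible $G$, the function $\mathbf s\mapsto\mathbb E_\gamma e^{-G+\mathbf s^{\mathsf T}\mathbf u}$ is finite, smooth and coercive. At its minimizer, the density $q_G\propto\gamma e^{-G+\mathbf s^{\mathsf T}\mathbf u}$ is centered. The objective at any other centered $q$ exceeds its value at $q_G$ by $D(q\|q_G)$. Hence $q_G$ attains the minimum, and

$$e^{-\Psi(G)}=\inf_{\mathbf s}\mathbb E_\gamma e^{-G+\mathbf s^{\mathsf T}\mathbf u}. \tag{11}$$

The same holds after adding any Lipschitz function to $G$.

**Lemma 2** (cf. [14]–[16])**.** *Let $G$ on $\mathbb R^d$ and $g$ on $\mathbb R$ be admissible, with $g$ lower semicontinuous. For every unit vector $\boldsymbol\theta$,*

$$\Psi\big(G+g(\boldsymbol\theta^{\mathsf T}\cdot)\big)\le\Psi(G)+\Psi(g).$$

*Proof:* First let $g$ be Lipschitz. Set $\phi_1(t)=\Psi(G+tg(\boldsymbol\theta^{\mathsf T}\cdot))$ and $\phi_2(t)=\Psi(tg)$, with minimizers $q_t$ and $p_t'$. Both functions are finite on $\mathbb R$ and are minima of affine functions of $t$. They are therefore locally Lipschitz, and almost everywhere

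$$\phi_1'(t)=\mathbb E_{p_t}g,\qquad\phi_2'(t)=\mathbb E_{p'_t}g,$$

where $p_t$ is the density of $\boldsymbol\theta^{\mathsf T}\mathbf u$ under $q_t$.

By Prékopa's theorem, $p_t$ equals $\gamma e^{-tg}$ times a log-concave function. Thus $p_t/p'_t$ is log-concave, and $\{p_t\ge p'_t\}$ is an interval. Both densities are centered, so Lemma 1 gives $\phi_1'\le\phi_2'$. Integrating over $[0,1]$ and using $\phi_2(0)=0$ proves the claim.

For general $g$, take convex Lipschitz functions $g_N\uparrow g$. Then $\Psi(g_N)\le\Psi(g)$. Exchanging the infima over $N$ and $\mathbf s$ in (11) shows that $\Psi(G+g_N(\boldsymbol\theta^{\mathsf T}\cdot))$ increases to $\Psi(G+g(\boldsymbol\theta^{\mathsf T}\cdot))$. ∎

Each term of $F$ in (9) is admissible, because the mean of a density carried by a convex set lies in the interior of that set. Fix $k\ge1$ and apply Lemma 2 to $F/k$, once for each output. Bound the resulting terms by using $b_u$ and the laws of $(z_i-\hat z_i)/\sqrt{\tau_{p_i}}$ as trial densities. This gives a centered density $q$ with

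$$\mathbb E_qF+kD(q\|\gamma)\le\mathbb E_{b_u}F_0+\sum_i\mathbb E_{b_{z_i}}f_{z_i}+k\Delta_d, \tag{12}$$

where $\Delta_d=D(b_u\|\gamma)+\sum_iD_i$.

Let $h_d=\frac d2\ln(2\pi e)$, so that $D(b_u\|\gamma)=h_d-h(b_u)$. By (4) and (10), the right side of (12) is at most

$$J+h_d+(k-1)\Delta_d. \tag{13}$$

**Part (a).** Take $d=r$, so that $\Delta_d=\Delta$. Put $t=\mathbb E_q\|\mathbf u\|^2/r$. Then

$$D(q\|\gamma)=h_r-h(q)+\tfrac r2(t-1),\qquad h(q)\le h_r+\tfrac r2\ln t .$$

Combining these with Gibbs' inequality, (12) and (13),

$$\begin{aligned}-\ln Z&\le J+(k-1)\Delta+h_r-h(q)-kD(q\|\gamma)\\&\le J+(k-1)\Delta+\tfrac r2\big[(k-1)\ln t-k(t-1)\big].\end{aligned}$$

For $k=1$ the bracket is at most $1$, which gives the correction $r/2$. For $k=1+s$ with $s>0$, its maximum over $t$ is $1-s\ln(1+1/s)\le1/(2s)$. The correction is then at most $s\Delta+r/(4s)$, whose infimum over $s$ is $\sqrt{r\Delta}$.

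**Part (b).** Take $d=n$ and $Q(\mathbf u)=\frac12\sum_j\alpha_j\tau_{x_j}u_j^2$. Then $F_0-Q$ is convex and $Q\le\|\mathbf u\|^2/2$. Applying (12) with $k=1$ and $F_0-Q$ in place of $F_0$ gives a centered $q$ with

$$\mathbb E_q(F-Q)+D(q\|\gamma)\le J+h_n-\tfrac12\sum_j\alpha_j\tau_{x_j}.$$

Since $Q\le\|\mathbf u\|^2/2$, the left side is at least $\mathbb E_qF-h(q)+\frac n2\ln2\pi$. Gibbs' inequality completes the proof. ∎

## Appendix C: Proof of Theorem 2

We shrink the belief by a fixed factor, and then shift each output by a random amount that reveals little about $\mathbf x$. The next lemma constructs the shifts. Here $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma 3.** *Let $c=10^{-8}$. Let $\xi$ have a centered log-concave density $p$ on $\mathbb R$, let $f$ be lower semicontinuous and convex, and let $q$ be a centered density with*

$$\psi\triangleq\mathbb E_qf+D(q\|p)<\infty .$$

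*Then there is a random variable $\delta$, jointly distributed with $\xi$, such that*

$$\mathbb E\delta=0,\qquad\mathbb Ef(c\xi+\delta)+I(\xi;\delta)\le\psi. \tag{14}$$

*Proof:* Rescale so that $\operatorname{var}\xi=1$. The function $f$ is finite near $0$. Subtracting a supporting line at $0$ changes both sides of (14) equally, so assume $f\ge0=f(0)$. If $f\equiv0$, take $\delta=0$.

Otherwise, let $\Lambda=\{f\le1\}$ and let $a\in(0,\infty)$ be the distance from $0$ to the nearest endpoint of $\Lambda$. By reflection, assume this endpoint is $-a$. Convexity gives $f(w)\le|w|/a$ for $|w|\le a$, and $f(w)\ge|w|/a$ for $w<-a$. Set $\rho=\mathbb E\min\{f(\xi),1\}$.

*Lower bounds on $\psi$.* By Gibbs' inequality,

$$\psi\ge-\ln\mathbb Ee^{-f(\xi)}\ge\mathbb E\big(1-e^{-f(\xi)}\big)\ge\rho/2. \tag{15}$$

Next, $\max\{-w,0\}\le a(1+f(w))$ for all $w$. Since $q$ is centered, $\mathbb E_q|w|\le2a(1+\mathbb E_qf)$. The Laplace density maximizes entropy for a given absolute mean, so

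$$h(q)\le\ln(2e\,\mathbb E_q|w|)\le\ln(4ea)+\mathbb E_qf.$$

Also $D(q\|p)\ge-h(q)$, because $p\le1$. Hence

$$1/a\le4e\,e^{\psi}. \tag{16}$$

*An information bound.* Let $U$ be uniform on $[-\omega,\omega]$ and independent of $V$. Bound $h(U-V)$ by its cross entropy with the density proportional to $\exp(-(|w|-\omega)_+/\lambda)$. For every $\lambda>0$, this gives

$$I(V;U-V)\le\ln(1+\lambda/\omega)+\mathbb E|V|/\lambda. \tag{17}$$

*Case 1: $\rho\ge1/10$.* Take $\delta=U-c\xi$ with $\omega=c^{1/3}a$, and use $\lambda=c^{2/3}$ in (17). Then $\mathbb Ef(U)\le c^{1/3}/2$. By (16), and since $\psi\ge1/20$, the left side of the inequality in (14) is at most

$$\tfrac32c^{1/3}+\ln\big(1+4ec^{1/3}e^\psi\big)\le\psi+\tfrac32c^{1/3}+\ln\big(e^{-1/20}+4ec^{1/3}\big)<\psi .$$

*Case 2: $\rho<1/10$.* We have $\mathbb P(\xi\notin\Lambda)\le\rho$. Since $p\le1$, it follows that $a\ge1/e-1/10>1/4$.

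Let $M=c^{-1/2}$, let $B$ be the event $\{\xi/M\notin\Lambda\}$, and let $\epsilon=\mathbb P(B)$. For the tail $R(w)=\mathbb P(\xi<-w)$, log-concavity gives

$$R(Ma)\le R(0)\big(R(a)/R(0)\big)^M\le(e\rho)^M.$$

The same bound holds at the other endpoint of $\Lambda$ if it is finite. Thus $\epsilon\le2(e\rho)^M$.

Take $\omega=1/8$ and define

$$\delta=(U-c\xi)1_B+\mu,\qquad\mu=c\,\mathbb E(\xi1_B).$$

Then $\mathbb E\delta=0$ and $|\mu|\le c\sqrt\epsilon$. By convexity,

$$f(c\xi+\delta)\le\tfrac12f(2c\xi)1_{B^c}+\tfrac12f(2U)1_B+\tfrac12f(2\mu).$$

Off $B$, we have $f(2c\xi)\le2\sqrt c\,f(\xi/M)\le2\sqrt c\min\{f(\xi),1\}$. Since $a>1/4$, we also have $f(2U)\le1$ and $f(2\mu)\le8c\sqrt\epsilon$. Therefore

$$\mathbb Ef(c\xi+\delta)\le\sqrt c\,\rho+\epsilon/2+4c\sqrt\epsilon .$$

The entropy of $1_B$ is at most $2\sqrt\epsilon$, and $\delta$ is constant off $B$. Applying (17) conditionally on $B$, with $\lambda=1/8$, gives

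$$I(\xi;\delta)\le2\sqrt\epsilon+\epsilon\ln2+8c\sqrt\epsilon .$$

The sum of the last two bounds is at most

$$\sqrt c\,\rho+4\sqrt\epsilon\le\rho\big[10^{-4}+4\sqrt2\,e\,(e/10)^{M/2-1}\big]\le\rho/2,$$

and (15) completes the proof. ∎

We now prove the theorem, assuming $J_{\rm B}<\infty$. Use Appendix A with $d=r$ and $\hat{\mathbf z}=\mathbf A\hat{\mathbf x}$, and draw $\mathbf u\sim b_u$. Each $\xi_i=\boldsymbol\ell_i^{\mathsf T}\mathbf u$ is centered and log-concave.

Apply Lemma 3 to $\xi_i$, the function $f_{z_i}(\hat z_i+\cdot)$, and the law of $\mathbf a_i^{\mathsf T}\mathbf x-\hat z_i$ under $q_i$. That law is centered by the marginal constraints. By data processing, we obtain centered shifts $\delta_i$ with

$$\mathbb Ef_{z_i}(\hat z_i+c\xi_i+\delta_i)+I(\xi_i;\delta_i)\le\mathbb E_{q_i}f_{z_i}+D(q_i\|b_x). \tag{18}$$

Generate each $\delta_i$ from $\xi_i$, independently given $\mathbf u$. Then $I(\mathbf u;\boldsymbol\delta)\le\sum_iI(\xi_i;\delta_i)$.

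Let $Z(\boldsymbol\delta)$ be the integral (9) with $\hat z_i+\delta_i$ in place of $\hat z_i$. By Prékopa's theorem, it is log-concave in $\boldsymbol\delta$. Apply Jensen's inequality, and then Gibbs' inequality to the conditional law of $c\mathbf u$ given $\boldsymbol\delta$:

$$\begin{aligned}-\ln Z&\le-\mathbb E\ln Z(\boldsymbol\delta)\\&\le\mathbb EF_0(c\mathbf u)+\sum_i\mathbb Ef_{z_i}(\hat z_i+c\xi_i+\delta_i)-h(c\mathbf u\,|\,\boldsymbol\delta).\end{aligned}$$

Here $\mathbb EF_0(c\mathbf u)\le\mathbb EF_0(\mathbf u)$ and $h(c\mathbf u|\boldsymbol\delta)=h(b_u)+r\ln c-I(\mathbf u;\boldsymbol\delta)$. With (10) and (18), we conclude that $-\ln Z\le J_{\rm B}+r\ln(1/c)$. Finally, $\ln10^8<19$. ∎

## Appendix D: Proof of Theorem 3 and Corollary 1

### A. Upper Bound

Assume $\chi<\infty$. Then $\operatorname{per}\mathbf S_{IK}>0$ implies $\det\mathbf A_{IK}\ne0$, and hence $|I|\le r$. The number of pairs $(I,K)$ of size at most $r$ is at most

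$$N_r\triangleq\Big(\frac{e(m+n)}{2r}\Big)^{2r}. \tag{19}$$

Both $J^*+\ln Z$ and $\chi$ are unchanged by translating $\mathbf x$ and by rescaling individual coordinates $x_j$ and $z_i$. We may therefore assume that every $x_j$ and $z_i$ has mean $0$ and variance $1$ under the posterior. Their densities are log-concave, and so are at most $1$. Below, $\mathbb E$ and $h$ refer to the posterior.

*Trial beliefs.* For $\boldsymbol\tau\in(0,1]^n$, put $\mathbf v=\mathbf S\boldsymbol\tau$. Let $b_{x_j}$ be the law of $\sqrt{\tau_j}\,x_j$. Let $b_{z_i}$ be $\mathcal N(0,v_i)$ conditioned on $[-\frac12,\frac12]$. This pair is feasible, and $\mathbb E_{b_{x_j}}f_{x_j}\le\mathbb Ef_{x_j}$ by contraction.

The even part of a convex function is nondecreasing in $|z|$. Thus $\mathbb E_{b_{z_i}}f_{z_i}$ is at most the average of $f_{z_i}$ over $[-\frac12,\frac12]$. By Lemma 1, that average is at most $\mathbb Ef_{z_i}$.

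Comparing the Gaussian measure of a square with that of its inscribed disk gives

$$e^{-2D_i}=\mathbb P\big(|\mathcal N(0,v_i)|\le\tfrac12\big)^2\ge1-e^{-1/(8v_i)}\ge\frac1{1+8v_i}.$$

Since $\ln Z=h(\mathbf x)-\mathbb E(f_x+f_z)$, equation (4) now yields

$$J^*+\ln Z\le h(\mathbf x)-\sum_jh(x_j)+\tfrac12\Theta(\boldsymbol\tau), \tag{20}$$

where

$$\Theta(\boldsymbol\tau)\triangleq\sum_i\ln(1+8v_i)-\sum_j\ln\tau_j .$$

*The entropy term.* Let $(I,K)$ maximize $|\det\mathbf A_{IK}|$, and call the maximum $\kappa\ge1$. The map $\mathbf x\mapsto(\mathbf x_{K^c},\mathbf z_I)$ has determinant $\pm\kappa$. Using subadditivity of entropy, $h(z_i)\le\frac12\ln(2\pi e)$ and $h(x_j)\ge0$, we get

$$h(\mathbf x)-\sum_jh(x_j)\le-\ln\kappa+\tfrac r2\ln(2\pi e). \tag{21}$$

*The variance term.* We use the following case of Gurvits' inequality [18]. If $P$ is a product of affine functions of $\boldsymbol\tau\in\mathbb R^n$ with nonnegative coefficients, then the coefficient of $\tau_1\cdots\tau_n$ in $P$ is at least

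$$e^{-n}\inf_{\boldsymbol\tau>0}\frac{P(\boldsymbol\tau)}{\tau_1\cdots\tau_n}.$$

Apply it to $P_N=(1+\frac1N\sum_j\tau_j)^N\prod_i(1+8v_i)$. The coefficient is at most $\sum_{I,K}8^{|I|}\operatorname{per}\mathbf S_{IK}$. The functions $P_N/\prod_j\tau_j$ increase with $N$ and have compact sublevel sets for $N>n$. Their infima therefore converge to the infimum of their limit. It follows that

$$\min_{\boldsymbol\tau>0}\Big[\Theta(\boldsymbol\tau)-\sum_j(1-\tau_j)\Big]\le\ln\sum_{I,K}8^{|I|}\operatorname{per}\mathbf S_{IK}\le\ln(8^rN_r\,\chi\,\kappa^2). \tag{22}$$

At a minimizer, set $w_{ij}=8S_{ij}\tau_j/(1+8v_i)$. Stationarity gives $\sum_iw_{ij}=1-\tau_j$, so $\boldsymbol\tau\in(0,1]^n$. The row sums of $(w_{ij})$ are also less than $1$. Thus $(w_{ij})$ is a fractional matching in the bipartite support graph of $\mathbf S$. Matchings in this graph have size at most $r$, so König's theorem gives $\sum_j(1-\tau_j)\le r$.

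Combining this with (19)–(22), the terms in $\kappa$ cancel and

$$J^*+\ln Z\le\tfrac12\ln\chi+r\ln\frac{2\sqrt\pi\,e^2(m+n)}{r}.$$

Since $2\sqrt\pi\,e^2<27$, the upper bound follows.

### B. Lower Bound

Take $f_{x_j}=\alpha_jx^2/2$ and $f_{z_i}=\beta_iz^2/2$, and let $\mathbf H=\operatorname{Diag}(\boldsymbol\alpha)+\mathbf A^{\mathsf T}\operatorname{Diag}(\boldsymbol\beta)\mathbf A$. Apply the Gaussian entropy bound to the inputs in (4), and Gibbs' inequality to the outputs. For every feasible pair,

$$2(J+\ln Z)\ge\sum_j(\alpha_j\tau_{x_j}-1-\ln\tau_{x_j})+\sum_i\ln(1+\beta_i\tau_{p_i})-\ln\det\mathbf H .$$

Let $(I,K)$ attain (8). Set $\alpha_j=t$ for $j\notin K$ and $\beta_i=t$ for $i\in I$, and let all other curvatures be $1/t$.

The $j$th input term is at least $\ln t$ for $j\notin K$, and at least $-1-\ln\tau_{x_j}$ for $j\in K$. Also,

$$\prod_{i\in I}\tau_{p_i}\ge\operatorname{per}\mathbf S_{IK}\prod_{j\in K}\tau_{x_j}.$$

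Hence

$$2(J^*+\ln Z)\ge\ln\frac{t^n\operatorname{per}\mathbf S_{IK}}{\det\mathbf H}-|I|.$$

By the Cauchy–Binet formula, $t^{-n}\det\mathbf H\to(\det\mathbf A_{IK})^2$ as $t\to\infty$. If this limit is zero, then $E(\mathbf A)=\infty$. Otherwise $|I|\le r$, and the claimed bound follows. ∎

### C. Proof of Corollary 1

Let $\bar{\mathbf x}=\mathbb E(\mathbf x|\mathbf y)$, and let $Z_{\mathbf s}$ be the evidence with $f_x-\mathbf s^{\mathsf T}\mathbf x$ in place of $f_x$. Theorem 1 gives

$$\ln Z_{\mathbf s}\ge\mathbf s^{\mathsf T}\hat{\mathbf x}-J-r/2.$$

By the Brascamp–Lieb inequality [22], every tilted posterior has covariance at most $\mathbf I/\alpha$. Therefore

$$\ln Z_{\mathbf s}\le\ln Z+\mathbf s^{\mathsf T}\bar{\mathbf x}+\|\mathbf s\|^2/(2\alpha).$$

Taking $\mathbf s=\alpha(\hat{\mathbf x}-\bar{\mathbf x})$ yields $\frac\alpha2\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\le J+\ln Z+r/2$. Now apply Theorem 3. ∎

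### D. Gaussian Transforms

Let the entries of $\mathbf A$ be independent standard normal variables, and let $|I|=|K|=k$. Then $\mathbb E\operatorname{per}\mathbf S_{IK}=k!$.

The squared determinant is distributed as a product of independent chi-square variables with $1,\dots,k$ degrees of freedom. By convexity, each factor divided by its mean has moment of order $-1/4$ at most $\mathbb E|\mathcal N(0,1)|^{-1/2}<2$. Markov's inequality then gives

$$\mathbb P(\operatorname{per}\mathbf S_{IK}\ge t\,k!)\le t^{-1},\qquad\mathbb P\big((\det\mathbf A_{IK})^2\le k!/t\big)\le2^kt^{-1/4}.$$

A union bound shows that $\mathbb P(\chi>t^2)\le N_r(t^{-1}+2^rt^{-1/4})$, which gives the estimate stated in Section IV.

## Appendix E: Proof of Theorem 4

We compare the LSL-BFE with the mean-field free energy of a noisier model. A related connection for Gaussian outputs is discussed in [4]. For $\mathbf v>0$, define

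$$Z_{\mathbf v}(\mathbf y)=\iint p(\mathbf y|\mathbf z)\,\mathcal N(\mathbf z;\mathbf A\mathbf x,\operatorname{Diag}(\mathbf v))\,d\mathbf z\,\pi(d\mathbf x).$$

This is a probability density in $\mathbf y$.

Under $b_x\otimes b_z$, feasibility gives $\mathbb E(z_i-\mathbf a_i^{\mathsf T}\mathbf x)^2=\tau_{z_i}+\tau_{p_i}$. If $\mathbf v\ge\boldsymbol\tau_p$, Gibbs' inequality therefore yields

$$\begin{aligned}-\ln Z_{\mathbf v}&\le D(b_x\|\pi)+D(b_z\|e^{-f_z})+\frac12\sum_i\Big[\frac{\tau_{z_i}+\tau_{p_i}}{v_i}+\ln(2\pi v_i)\Big]\\&\le J+\frac m2+\frac12\sum_i\ln\frac{v_i}{\tau_{p_i}}.\end{aligned} \tag{23}$$

For $\mathbf k\in\mathbb Z^G$, let $\mathbf v(\mathbf k)$ equal $e^{k_g/m_g}$ on group $g$, and let

$$w(\mathbf k)=\prod_g\frac1{3(1+|k_g|)^2}.$$

These weights sum to less than $1$. Since $\mathbf y$ has density $Z(\mathbf y)$, Markov's inequality shows that, with probability at least $1-\eta$,

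$$\sum_{\mathbf k}w(\mathbf k)Z_{\mathbf v(\mathbf k)}(\mathbf y)\le Z(\mathbf y)/\eta .$$

On this event, take any feasible pair and choose $k_g=\lceil m_g\ln\tau_{p,g}\rceil$. Then $\mathbf v(\mathbf k)\ge\boldsymbol\tau_p$, and the last term of (23) is at most $G/2$. Hence

$$-\ln Z\le J+\frac{m+G}2+\ln\frac1{w(\mathbf k)}+\ln\frac1\eta .$$

The theorem follows from $1+|k_g|\le2+m_g|\ln\tau_{p,g}|$ and $\frac12+\ln3<2$. ∎

## References

[1] S. Rangan, A. K. Fletcher, P. Schniter, and U. S. Kamilov, "Inference for generalized linear models via alternating directions and Bethe free energy minimization," arXiv:1501.01797.

[2] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," *Proc. IEEE ISIT*, 2011.

[3] S. Rangan, P. Schniter, E. Riegler, A. K. Fletcher, and V. Cevher, "Fixed points of generalized approximate message passing with arbitrary matrices," arXiv:1301.6295.

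[4] F. Krzakala, A. Manoel, E. W. Tramel, and L. Zdeborová, "Variational free energies for compressed sensing," arXiv:1402.1384.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[6] J. Qiu and S. Sen, "The TAP free energy for high-dimensional linear regression," arXiv:2203.07539.

[7] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," preprint, 2023.

[8] N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," *Proc. NIPS*, 2012.

[9] L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," preprint, 2011.

[10] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," *Proc. IEEE FOCS*, 2019.

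[11] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," *IEEE Trans. Inf. Theory*, 2019.

[12] A. Barvinok and M. Rudelson, "A quick estimate for the volume of a polyhedron," arXiv:2112.06322.

[13] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

[14] S. J. Szarek and E. Werner, "A nonsymmetric correlation inequality for Gaussian measure," *J. Multivariate Anal.*, 1999.

[15] S. Nakamura and H. Tsuji, "The Gaussian correlation inequality for centered convex sets and the case of equality," arXiv:2504.04337.

[16] "Convex-order minorants and Gaussian correlation inequalities," arXiv:2612.29273.

[17] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, 1985.

[18] L. Gurvits, "On multivariate Newton-like inequalities," in *Advances in Combinatorial Mathematics*, Springer, 2009.

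[19] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, 2007.

[21] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, 1963.

[22] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.
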